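# The minimax exponent for the level of the core area of a reflected Brownian motion with gradient drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The core area of an ergodic process is the level set of its stationary density that has a prescribed probability. Cholaquidis, Fraiman, Mordecki and Papalardo estimated the corresponding level consistently for a reflected Brownian motion with drift. We find the minimax exponent for this level when one trajectory is observed continuously on $[0,T]$, in every dimension $d\ge2$ and for every Hölder smoothness $s>1$ of the density. We assume a gradient drift, a non-critical level and a core area away from the boundary. The upper and lower bounds agree up to a factor $T^{o(1)}$. For Lipschitz drifts the exponent is $\min\{1/2,4/(d+2)\}$. In general it equals $1/2$ exactly when $d\le\min\{4s-1,\,2s^2-2s+2\}$. Beyond this threshold it passes through a number of regimes that is unbounded in $s$. These regimes arise because products of local features of the drift can be estimated from single passages of the path, even at scales where most cells are never visited.

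## 1. Introduction

Let a reflected Brownian motion with drift (RBMD) move in a compact set $S\subset\mathbb R^d$, with stationary density $g$. We ask how accurately a trajectory of length $T$ determines the level $l_\tau$ for which $\{g>l_\tau\}$ has probability $1-\tau$.

In animal tracking, $S$ is the home range and $\{g>l_\tau\}$ is the core area. The ecologist chooses the fraction of time $1-\tau$. The intensity of use $l_\tau$ that delimits the core area must then be learned from the track.

This model was proposed by Cholaquidis, Fraiman, Mordecki and Papalardo (2021). Their Theorem 4 recovers a core area of fixed content, and its main step is the strong consistency of an estimator of $l_\tau$. They give no rate for that estimator, and we know of no later rate for $l_\tau$ from a diffusion path.

Our main result determines how far their consistency statement can be improved. For a continuous record, a gradient drift and a regular level in the interior of $S$, we find the minimax exponent for all $d\ge2$ and $s>1$. With a Lipschitz drift, which is their assumption, the exponent is $1/2$ up to dimension six and smaller from dimension seven on.

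For smoother drifts the answer depends on a feature peculiar to paths. The content of a level set expands into multilinear functionals of the drift. With independent observations, estimating a product inside a small cell requires several observations in that cell. A trajectory enters a cell of side $h$ about $Th^{d-2}$ times, but one passage already carries information on products of every order. The least favourable perturbations therefore stop shrinking along the level surface at $h=T^{-1/(d-2)}$ and become thinner only across it. As $d$ grows, terms of higher and higher order take over.

As a by-product, we obtain estimators of local multilinear functionals of the drift, of any fixed order, that use this information (Proposition 1). This is the main new tool.

For independent data, level sets of given content are studied by Cadre, Pelletier and Pudlo (2013) and Doss and Weng (2018). The closest minimax result is that of Chen and Gao (2026), who obtain the rate $n^{-s/(2s+1)}$ for integrals over upper contour sets when the smoothness is large relative to the dimension; see also Qiao (2021). For diffusions in dimension $d\ge3$, the density itself has the rate $T^{-s/(2s+d-2)}$ up to logarithms; see Dalalyan and Reiß (2007), Strauch (2018) and Amorino and Gloter (2021).

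We borrow two general methods. One is the truncated expansion of a functional around a pilot estimator (Birgé and Massart, 1995; Kerkyacharian and Picard, 1996; Robins et al., 2008). The other is the use of priors with matching moments (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011). One of our terms is the $s$-th power of the rate for $g$, a form known for abstract functionals of smoothness $s$ (Koltchinskii and Zhilova, 2021).

### 1.1 Roadmap

Section 2 describes the model. Section 3 states the minimax theorem and Proposition 1, and Section 4 gives examples. Appendix A derives the upper bounds from Proposition 1, which is proved in Appendix B. Appendix C contains the lower bounds.

## 2. Reflected Brownian motion with gradient drift

### 2.1 Notation

We write $\mathcal B(x,r)$ for a closed ball, $d(x,A)$ for the distance to a set, $\varphi_h=h^{-d}\varphi(\cdot/h)$ and $L=\log T$. The $C^s$ norm bounds the derivatives of order at most $\lceil s\rceil-1$ and the Hölder seminorm, with exponent $s-\lceil s\rceil+1$, of the highest ones.

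Positive constants $c,C$ may change from line to line. They depend neither on $T$, which is always large, nor on the unknown drift. A quantity is *negligible* if it is $O(T^{-N})$ for every $N$.

### 2.2 The model

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded connected open set with $C^2$ boundary, and let $S=\overline D$. We observe, for $0\le t\le T$,
$$X_t=x_0+B_t+\int_0^t\mu(X_r)\,dr+\int_0^t\mathbf n(X_r)\,d\xi_r,\qquad \mu=\tfrac12\nabla U .$$
Here $x_0\in S$ is fixed, $\mathbf n$ is the inner normal and $\xi$ is the boundary local time. The law $\mathbb P_U$ is obtained from the driftless case by Girsanov's theorem.

We normalize $U:\mathbb R^d\to\mathbb R$ by $\int_Se^U=1$, so that $g=e^U$ on $S$. For a fixed $\tau\in(0,1)$ put
$$F_U(v)=\int_{S\cap\{U>v\}}e^U,\qquad l_\tau(U)=\inf\{\lambda>0:F_U(\log\lambda)\le1-\tau\}.$$

**Definition 1.** Fix $s>1$, $\Lambda,\delta>0$ and $v_0\in\mathbb R$. The class $\mathcal U_s$ consists of the normalized $U$ that satisfy:

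- **H1.** $\|U\|_{C^s(\mathbb R^d)}<\Lambda$ and $|\log l_\tau(U)-v_0|<\delta$.
- **H2.** $|\nabla U|>\delta$ on $\mathcal N_U=\{x\in S:|U(x)-v_0|\le6\delta\}$.
- **H3.** If $x\in S$ and $U(x)\ge v_0-6\delta$, then $d(x,\partial S)>\delta$.

Lipschitz drifts correspond to $s=2$.

**Lemma 1.** *Let $U\in\mathcal U_s$.*

*(a) If $f$ is $C^1$ and $\|\nabla f-\nabla U\|_\infty\le\delta/4$, then for all $x,r$ and all measurable $q\ge0$,*
$$\int_{\mathcal N_U\cap\mathcal B(x,r)}q(f)\le Cr^{d-1}\int_{\mathbb R}q .$$

*(b) On $[v_0-5\delta,v_0+5\delta]$ we have $\|F_U\|_{C^s}\le C$ and $F_U'\le-c$.*

### 2.3 Ergodic properties

The process has Dirichlet form $\frac12\int_S|\nabla w|^2g$ on $L^2(g)$, with $g$ bounded above and below. The Gaussian estimates for Neumann heat kernels (Gyrya and Saloff-Coste, 2011, Chapter 3) therefore apply. Uniformly over $\mathcal U_s$, the transition density satisfies
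$$p_t(x,y)\le Ct^{-d/2}e^{-c|x-y|^2/t}\quad(t\le1),\qquad p_1(x,y)\ge c. \tag{1}$$
Doeblin's argument then gives
$$|p_t(x,y)-g(y)|\le Ce^{-ct}\qquad(t\ge1). \tag{2}$$

Consider the pieces of the path of length one that start at the positive multiples of $\lceil L^2\rceil$. By (2), their joint law is within negligible total variation of that of $n\asymp T/L^2$ independent stationary pieces.

## 3. Estimation of the level with a fixed content

### 3.1 The minimax exponent

Let
$$R_T=\inf_{\hat l}\sup_{U\in\mathcal U_s}\mathbb E_U|\hat l-l_\tau(U)|,$$
where $\hat l$ ranges over the measurable functions of the trajectory. For integers $1\le m<s$ define
$$\rho_m=\begin{cases}\dfrac{(m+1)\,(s+m(s-1))}{2s-1+m(2s+d-2)},& d\le2(m+1)s+1,\\[3mm] \dfrac1{2s-1}\Big(s-m+\dfrac{m(2m-1)s}{d-2}\Big),& d\ge2(m+1)s+1,\end{cases}$$
and put
$$\rho_*=\frac{s^2}{2s+d-2},\qquad \rho=\min\Big\{\frac12,\ \rho_*,\ \min_{1\le m<s}\rho_m\Big\}.$$

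**Theorem 1.** *Let $d\ge2$ and $s>1$, and suppose that $\mathcal U_s$ is not empty. For every $\varepsilon>0$ and all large $T$,*
$$c\,(\log T)^{-s}\,T^{-\rho}\le R_T\le T^{-\rho+\varepsilon}.$$
*The logarithm can be omitted unless $\rho=\rho_*<1/2$. If $d<2s$, then $R_T\asymp T^{-1/2}$.*

**Corollary 1.**

*(i) $\rho=1/2$ if and only if $d\le\min\{4s-1,\,2s^2-2s+2\}$.*

*(ii) If $s=2$, then $\rho=\min\{1/2,\,4/(d+2)\}$.*

*(iii) Let $s$ be an integer and $1\le m<s-\frac12-\sqrt{s/2}$. In dimension $d=4ms+2$, the minimum that defines $\rho$ is attained by $\rho_m$ alone.*

**Remark 1.** The lower bound also holds for discretely sampled trajectories and for any larger class of drifts. In particular, it applies to the estimator of Cholaquidis et al. The upper bound uses the continuous record, the gradient form of the drift, the set $S$ and the constants of Definition 1. For $d\ge2s$ we do not determine the factor $T^{o(1)}$.

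### 3.2 Multilinear functionals of the drift

Fix a compact set $S_0\subset D$ and $0<\varepsilon<1/(2d)$. A *local kernel of order $k$* is a function $\Theta:S_0^k\to(\mathbb R^d)^{\otimes k}$ that vanishes unless $|z_l-z_1|\le T^{-\varepsilon}$ for all $l$. Write
$$\Theta[\mu]=\int\langle\Theta(z),\mu(z_1)\otimes\dots\otimes\mu(z_k)\rangle\,dz,\qquad \|\Theta\|_\star^2=\int|\Theta(z)|^2\prod_{l=2}^k|z_l-z_1|^{d-2}\,dz .$$

**Proposition 1.** *Suppose that $n\asymp T/L^2$ independent stationary pieces of length one are observed, and fix $k_0$. There are statistics $\hat\Theta$, linear in $\Theta$ for each order, with the following property. For every $U\in\mathcal U_s$ there is a law $\mathbb P_U'$, within negligible total variation of the law of the data, such that*
$$\mathbb E_U'\big|\hat\Theta-\Theta[\mu]\big|^2\le T^{-1+(d+3)\varepsilon}\|\Theta\|_\star^2$$
*for all local kernels of order at most $k_0$ with $\|\Theta\|_\star<\infty$.*

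The gain from single passages lies in the factors $|z_l-z_1|^{d-2}$, which are small near the diagonal when $d\ge3$.

## 4. Examples

Let $S$ be the unit ball and $\mu(x)=-x$ on $S$. Every core area is a smaller concentric ball, so H1–H3 hold with $v_0=\log l_\tau$, $\delta$ small and $\Lambda$ large. Over the resulting class with $s=2$, the risk is of exact order $T^{-1/2}$ for $d=2,3$. It is $T^{-1/2+o(1)}$ for $d=4,5,6$ and $T^{-4/9+o(1)}$ for $d=7$.

For $s=4$ there are six regimes.

| Dimension | $\rho$ | Active term |
|---|---|---|
| $2\le d\le15$ | $1/2$ | parametric |
| $15\le d\le17$ | $14/(d+13)$ | $\rho_1$, first formula |
| $17\le d\le23$ | $(3d-2)/(7d-14)$ | $\rho_1$, second formula |
| $24\le d\le25$ | $30/(2d+19)$ | $\rho_2$, first formula |
| $25\le d\le35$ | $(2d+20)/(7d-14)$ | $\rho_2$, second formula |
| $d\ge36$ | $16/(d+6)$ | $\rho_*$ |

## 5. Appendix A

This appendix proves Lemma 1, Corollary 1 and the upper bounds of Theorem 1.

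*Proof of Lemma 1.* By H1–H3, boundedly many balls of a fixed radius cover $\mathcal N_U$ in such a way that each doubled ball lies in $D$ and has a direction $e$ with $\partial_eU\ge\delta/2$ throughout. Integration along the lines parallel to $e$ gives (a).

Take a smooth partition of unity $(\chi_j)$ on $\mathcal N_U$, subordinate to the doubled balls. Let $z(x',v)$ be the point of the line indexed by $x'$ at which $U=v$. Then
$$-F_U'(v)=e^v\sum_j\int\frac{\chi_j}{\partial_eU}\big(z(x',v)\big)\,dx'.$$
This is bounded in $C^{s-1}$ by the implicit function theorem.

The interval $U(S)$ contains $\log l_\tau$. By H2 and H3 its endpoints lie outside $[v_0-6\delta,v_0+6\delta]$. Every level in question is therefore attained, and a ball of fixed radius around a point of that level contributes at least $c$ to $-F_U'$. ∎

Put $a_0=1/(2s+d-2)$ and $h_0=T^{-a_0}$. For $1\le m<s$ put, with $1/0=\infty$,
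$$a_m=\min\Big\{\frac{m+1}{2s-1+m/a_0},\frac1{d-2}\Big\},\qquad a_m'=\frac{1+m-ma_m/a_0}{2s-1}. \tag{3}$$
Substitution shows that
$$a_0\le a_m\le a_m',\qquad \rho_m=msa_m+(s-m)a_m',$$
and that $a_m'=a_m$ when the first entry attains the minimum in (3).

Let $\sigma(\ell)=\min\{1,(T\ell^{d-2})^{-1/2}\}$. For scales $h_0\ge\ell_1\ge\dots\ge\ell_k$ define
$$\mathcal S=\ell_k^s\prod_{l<k}\frac{\ell_l^s}{\ell_k},\qquad \mathcal E=\Big(\frac{\ell_k}T\Big)^{1/2}\prod_{l<k}\frac{\sigma(\ell_l)}{\ell_k}.$$
These will be the size of a term in our expansion and the error made in estimating it.

**Lemma 2.** *If $m=k-1<s$, then $\min\{\mathcal S,\mathcal E\}\le T^{-\rho}$.*

*Proof.* If $m=0$, then $\mathcal E\le T^{-1/2}$. Otherwise write $\ell_k=T^{-y}$ and $\ell_1\cdots\ell_m=T^{-mx}$, so that $a_0\le x\le y$. Then $\mathcal S=T^{-e_1}$ and, by Jensen's inequality, $\mathcal E\le T^{-e_2}$, where
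$$e_1=msx+(s-m)y,\qquad 2e_2=1-(2m-1)y+m\big(1-(d-2)x\big)_+ .$$
The convex combination
$$\Upsilon_m(x)=\frac{(2m-1)e_1+2(s-m)e_2}{2s-1}$$
does not depend on $y$. It is affine for $x\le1/(d-2)$ and increasing afterwards. At $(x,y)=(a_m,a_m')$ we have $e_1=e_2$, so $\Upsilon_m(a_m)=\rho_m$. Also,
$$\Upsilon_m(a_0)=\frac ms\,\rho_*+\Big(1-\frac ms\Big)\frac s{2s-1}\ge\min\{\rho_*,1/2\}.$$

Hence $\max\{e_1,e_2\}\ge\rho$ when $x\le a_m$, and also when $x\ge a_m=1/(d-2)$. In the remaining case $y\ge x\ge a_m=a_m'$, and so $e_1\ge\rho_m$. ∎

*Proof of Corollary 1.* (i) We have $\rho_*\ge1/2$ if and only if $d\le2s^2-2s+2$. Each $\rho_m$ is continuous and strictly decreasing in $d$. At $d=4s-1$, the sign of $\rho_m-1/2$ is that of $(m-1)(2m(s-1)-1)$. This is zero for $m=1$ and positive for $2\le m<s$.

(ii) Here $\rho_1=6/(d+5)$ for $d\le9$ and $\rho_1=d/(3d-6)$ for $d\ge9$. In both ranges it exceeds $\min\{1/2,4/(d+2)\}$.

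(iii) Let $\tilde\rho_j=\Upsilon_j(1/(d-2))$, which is the second formula for $\rho_j$. The proof of Lemma 2 gives $\rho_j\ge\min\{1/2,\rho_*,\tilde\rho_j\}$. The difference $\tilde\rho_{j+1}-\tilde\rho_j$ has the sign of $(4j+1)s-(d-2)$, so $\tilde\rho_j$ has its unique minimum at $j=m$. Finally,
$$\rho_m=\tilde\rho_m=\frac{4s-2m-1}{8s-4}<\frac12,$$
and $\rho_m<\rho_*$ is equivalent to $(2s-2m-1)^2>2s$. ∎

*Proof of the upper bounds in Theorem 1.*

Fix a small $\varepsilon>0$. Write $A\lessapprox B$ for $A\le T^{C\varepsilon}B$ with $C$ depending only on $s$ and $d$. The final estimator is truncated to $[e^{v_0-\delta},e^{v_0+\delta}]$, so negligible changes of law are harmless. We may therefore work with $\lceil s\rceil+2$ independent groups of stationary pieces, and use $\mathbb P_U'$ wherever Proposition 1 is applied.

Let $K$ be a smooth radial kernel supported in $\mathcal B(0,1)$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Fix $x_1\in D$. Join $x_1$ to each point of $\{x\in S:d(x,\partial S)\ge\delta\}$ by one of finitely many fixed paths followed by a short segment. Choose $\delta_1>0$ and a compact $S_0\subset D$ that contains the $2\delta_1$-neighbourhoods of all these paths.

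**Step 1: a pilot.** For one stationary piece and $x\in S_0$, the variable $\int_0^1K_{h_0}(x-X_t)\,dt$ has mean $g(x)+O(h_0^s)$. By (1), its second moment is at most
$$C\int_0^1\min\{h_0^{-d},t^{-d/2}\}\,dt\le CLh_0^{2-d}=CLTh_0^{2s}.$$

Split the first group into $\lceil L^2\rceil$ subgroups and take the median of their means. By Chebyshev's and Hoeffding's inequalities, outside a negligible event the median is within $L^3h_0^s$ of $g$ at every point of an $h_0^s$-net of $S_0$.

From a countable uniformly dense subset of $\mathcal U_s$, choose the first $\tilde U$ such that $e^{\tilde U}$ is within $2L^3h_0^s$ of all these medians. Then $|U-\tilde U|\le CL^3h_0^s$ on $S_0$. From now on we condition on such a pilot.

**Step 2: smoothing.** Choose a smooth function $0\le\zeta\le1$ with bounded derivatives, supported in $S\cap\{|\tilde U-v_0|\le5\delta\}$ and equal to one on $S\cap\{|\tilde U-v_0|\le4\delta\}$. Put $\zeta_+=(1-\zeta)\mathbb I_{S\cap\{\tilde U>v_0\}}$.

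The drift determines $U$ only up to a constant, which we treat separately. Let $\bar h$ be the largest number $2^jh_0$ not exceeding $\delta_1$, and put
$$\kappa=K_{\bar h}*(U-\tilde U)(x_1)=O(L^3h_0^s).$$

Let $\eta=T^{-\rho/s+\varepsilon}$. With a one-dimensional kernel $K^1$ of the same type as $K$, define
$$\Phi_v(t)=e^t\int\mathbb I_{\{t>v+\eta w\}}K^1(w)\,dw .$$
For $|v-v_0|\le2\delta$, H3 and Lemma 1(b) give
$$\int\zeta_+g+e^\kappa\int\zeta\,\Phi_v(U-\kappa)=\int F_U(v+\kappa+\eta w)K^1(w)\,dw=F_U(v+\kappa)+O(\eta^s). \tag{4}$$

Steps 3 and 4 estimate $\int\zeta\,\Phi(U-\kappa)$ with root mean square error $\lessapprox T^{-\rho}$, both for $\Phi=\Phi_v$ and for $\Phi=\exp$. They use only that $|\Phi^{(k)}|\le C_k\eta^{-k}$ and $\int|\Phi'|\le C$ on bounded intervals.

**Step 3: expansion.** Let $h_i=2^{-i}h_0$, and choose $J$ with $h_0^s\le h_J<2h_0^s$. Put
$$f=K_{h_0}*\tilde U,\qquad u_0=K_{h_0}*(U-\tilde U)-\kappa,\qquad u_i=(K_{h_i}-K_{h_{i-1}})*U\quad(1\le i\le J).$$
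On the support of $\zeta$ we have $|\partial^\alpha u_i|\le C_\alpha L^3h_i^{s-|\alpha|}$.

By Lemma 1(a), replacing $U-\kappa$ with $K_{h_J}*U-\kappa=f+\sum_iu_i$ changes the integral by $O(h_J^s)=O(T^{-\rho})$. Expand $\Phi$ around $f$. Since $h_0^s/\eta\le T^{-\varepsilon}$, the remainder after order $\lceil2/\varepsilon\rceil$ is $O(1/T)$. The term of order zero is known. There remain at most $L^C$ terms, each a constant multiple of
$$\int\zeta\,\Phi^{(k)}(f)\,u_{i_1}\cdots u_{i_k},\qquad i_1\le\dots\le i_k .$$

Put $m=k-1$ and $\ell_l=h_{i_l}$. Apply $m$ times the identity
$$\int\Phi^{(j)}(f)\,w=-\int\Phi^{(j-1)}(f)\,\operatorname{div}\frac{w\nabla f}{|\nabla f|^2}.$$
The derivatives of order $j$ of $\nabla f/|\nabla f|^2$ are $O(h_0^{-j})$. Each term is thus a sum of boundedly many *monomials*
$$\mathcal M=\ell_k^{-m}\int w_1\cdots w_k\,d\nu,\qquad w_l=\ell_l^{|\alpha_l|}\partial^{\alpha_l}u_{i_l}.$$
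Here $\nu$ is a known signed measure on the support of $\zeta$, with density bounded by $C|\Phi'(f)|$. By Lemma 1(a), $|\nu|(\mathcal B(x,r))\le Cr^{d-1}$.

In particular $|\mathcal M|\le L^C\mathcal S$. We discard the monomials with $\mathcal S\le T^{-\rho}$. These include all those with $m\ge s$, because $\ell_k\ge h_0^s$ then gives
$$\mathcal S\le\ell_k^s(h_0^s/\ell_k)^s=T^{-\rho_*}.$$

**Step 4: the remaining monomials.** The function $K-K_2$ is radial with integral zero, so it is the divergence of a smooth field supported in $\mathcal B(0,2)$. A factor of scale $\ell<h_0$ therefore has the form
$$w(x)=\int\langle V(x,z),\mu(z)\rangle\,dz,\qquad |V(x,z)|\le C\ell^{1-d}\,\mathbb I_{\{|x-z|\le2\ell\}}. \tag{5}$$

A factor of scale $h_0$ is a known function plus $O(L)$ terms of the form (5), with $h_0\le\ell\le C$ and kernels supported in $S_0$. To see this, telescope from $K_{h_0}$ to $K_{\bar h}$. Then write $K_{\bar h}*U(x)-K_{\bar h}*U(x_1)$ as the integral of $2K_{\bar h}*\mu$ along the chosen path.

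Suppose that $w_p,\dots,w_{p'}$ have the form (5), and let $\psi$ be any function. Then $\int\psi\,w_p\cdots w_{p'}\,d\nu=\Theta[\mu]$, where we assign the first variable of $\Theta$ to the finest factor $w_{p'}$. Each other variable, of scale $\ell$, contributes at most $C\ell^{2-2d}\ell^d\ell^{d-2}=C$ to $\|\Theta\|_\star^2$. By the Cauchy–Schwarz inequality,
$$\|\Theta\|_\star^2\le C\ell_{p'}^{2-2d}\int\Big(\int_{\mathcal B(z,2\ell_{p'})}|\psi|\,d|\nu|\Big)^2dz\le C\ell_{p'}\int\psi^2\,d|\nu|. \tag{6}$$

Let $q$ be the number of indices $l<k$ with $T\ell_l^{d-2}\ge1$. For each $l\le q$, estimate $w_l(x)$ by Proposition 1, using a different group for each $l$. Since $\|V(x,\cdot)\|_\star^2\le C\ell^{2-d}$ and $\ell_l^s\le\sigma(\ell_l)$, the estimators satisfy
$$\mathbb E\,\hat w_l(x)^2\lessapprox\sigma(\ell_l)^2 .$$

Given these, use one more group to estimate
$$\ell_k^{-m}\int\hat w_1\cdots\hat w_q\,w_{q+1}\cdots w_k\,d\nu$$
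as a single functional of order $k-q$. Its kernel is local, because $\ell_{q+1}<T^{-1/(d-2)}$ when $k-q\ge2$. By (6), the root mean square error of this last operation is $\lessapprox\mathcal E(\ell_1,\dots,\ell_k)$.

The rest of the error is the sum over $p\le q$ of
$$\ell_k^{-m}\int\hat w_1\cdots\hat w_{p-1}\,(\hat w_p-w_p)\,w_{p+1}\cdots w_k\,d\nu .$$
The map $\Theta\mapsto\hat\Theta$ is linear and continuous into $L^2$. So, given the earlier groups, this is the error of Proposition 1 for a single kernel of order one. Since $m<s$,
$$\ell_k^{-m}\prod_{l>p}\ell_l^s\le\ell_p^{\,s(k-p)-m}\le\ell_p^{\,1-p}. \tag{7}$$
By (6) and (7), the root mean square of the $p$-th error is $\lessapprox\mathcal E(\ell_1,\dots,\ell_p)$.

Inequality (7) also gives $\mathcal S(\ell_1,\dots,\ell_p)\ge\mathcal S(\ell_1,\dots,\ell_k)>T^{-\rho}$. Lemma 2 then shows that $\mathcal E(\ell_1,\dots,\ell_p)\le T^{-\rho}$ for every $p\le k$.

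If the factor that carries the error has scale $h_0$, the factor $\ell_{p'}$ in (6) must be replaced by a constant. In that case all earlier scales equal $h_0$. Since $\sigma(h_0)=h_0^s\le h_0$, the error is $\lessapprox T^{-1/2}$.

Summing over the monomials proves the claim made in Step 2.

**Step 5: inversion.** Estimate $\int\zeta g$ and $\int\zeta_+g$ by empirical means over the starting points of the last group. We have
$$e^\kappa=\frac{\int\zeta g}{\int\zeta e^{U-\kappa}},$$
and both integrals are at least $c$ by Lemma 1(b). Truncate all estimates to the known ranges of their targets. By (4) we obtain estimators $\hat e$ of $e^\kappa$ and $\hat F(v)$ of $F_U(v+\kappa)$, with root mean square errors at most some $r_T\lessapprox T^{-\rho}$. Put
$$\hat v=v_0-2\delta+\int_{v_0-2\delta}^{v_0+2\delta}\mathbb I_{\{\hat F(v)>1-\tau\}}\,dv,\qquad \hat l=\hat e\,e^{\hat v}.$$
With $v_\tau=\log l_\tau-\kappa$, Lemma 1(b) and Chebyshev's inequality give
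$$\mathbb E|\hat v-v_\tau|\le\int\min\Big\{1,\frac{Cr_T^2}{(v-v_\tau)^2}\Big\}\,dv\le Cr_T. \tag{8}$$
Since $\varepsilon$ is arbitrary, the general upper bound follows.

**Step 6: the case $d<2s$.** Build the pilot from the first third of the path. By (2), we may treat the last third as stationary and independent of the pilot. Take $\eta=T^{-1/(2s)}$ and $\kappa=0$. Repeat Step 3 with $g$, $e^{\tilde U}$ and $\Phi=\Phi_v\circ\log$ in place of $U$, $\tilde U$ and $\Phi_v$. This is possible because $\rho_*>1/2$ makes $h_0^s/\eta$ a negative power of $T$.

The terms with $k\ge2$ total $O(L^Ch_0^{2s-1})=o(T^{-1/2})$. Hence
$$F_U(v)=\int\zeta\big(\Phi(f)-f\Phi'(f)\big)+\int\varphi g+O(T^{-1/2}),\qquad \varphi=\zeta_++\zeta\Phi'(f).$$

Estimate $\int\varphi g$ by the time average of $\varphi(X_t)$ over the last third. By (1) and (2), its variance is at most
$$\frac CT\iint|\varphi(x)\varphi(y)|\,|x-y|^{3/2-d}\,dx\,dy .$$
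This is $O(1/T)$, because $\int_{\mathcal B(x,r)}|\varphi|\le Cr^{d-1}$. Now (8) applies with $r_T=CT^{-1/2}$. ∎

## 6. Appendix B

This appendix proves Proposition 1. We first construct a statistic whose mean has the required leading term. We then show that its bias consists of functionals of higher order with comparable norms, and remove these recursively.

**Lemma 3.** *In a pseudometric space, let $Y=\{y_1,\dots,y_M\}$ and*
$$\Pi=\prod_{l=1}^kd\big(z_l,Y\cup\{z_1,\dots,z_{l-1}\}\big).$$
*Up to factors depending only on $M$ and $k$, the product $\Pi$ does not depend on the order of the $z_l$. Moreover, the $z_l$ can be distributed among $M$ chains, the $j$-th starting at $y_j$, so that the product of all step lengths is comparable to $\Pi$.*

*Proof.* On this finite set, replace the distance between two points by the minimum, over chains joining them, of the longest step. This changes distances by a factor at most $M+k$. The relation "distance at most $t$" becomes an equivalence relation. The number of factors of $\Pi$ that exceed $t$ is the number of its classes that miss $Y$, whatever the order.

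Attach each $z_l$ to its nearest $y_j$, breaking ties by the index. All points of a class that misses $Y$ are attached to the same $y_j$. The classes for different $t$ are nested or disjoint. We can therefore list $y_j$ and the points attached to it, beginning with $y_j$, so that the members of each class are consecutive. For every $t$, the number of steps longer than $t$ in these lists is again the number of classes that miss $Y$. ∎

Fix an integer $M\ge\max\{k_0,4/\varepsilon\}$, and let $s_0=\min\{1,s-1\}$. Constants may now depend on $M$. For $y_1,\dots,y_M\in\mathcal B(0,1)$, let $\mathbb E_b$ refer to $M$ independent solutions of $dX=b(X)dt+dB$ in $\mathbb R^d$ that start at these points. Write $\|\cdot\|_2$ for the $L^2$ norm under $\mathbb E_0$, and put
$$W_k(z)=\prod_{l=1}^kd\big(z_l,Y\cup\{z_1,\dots,z_{l-1}\}\big)^{2-d},\qquad \|\Theta\|_Y^2=\int\frac{|\Theta|^2}{W_k}.$$

**Lemma 4.** *Let $k\le M$ and let $\Theta$ be supported in $\mathcal B(0,1)^k$. There is a statistic $\Xi$ of the $M$ paths up to time $L^C$, linear in $\Theta$, such that*
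$$\|\Xi\|_2\le L^C\|\Theta\|_Y,\qquad |\mathbb E_b\Xi-\Theta[b]|\le T^{-1}\|\Theta\|_Y$$
*for every gradient field $b$ with $\|b\|_{C^{s_0}}\le T^{-\varepsilon/2}$.*

*Proof.* Suppose more generally that $\Theta$ is supported in $\mathcal B(0,R)^k$, with $1\le R\le L^C$. We construct a statistic $\Xi$ and kernels $\Theta_j$, $k<j\le M$, supported in $\mathcal B(0,L^{C'})^j$. All of them are linear in $\Theta$, have norms at most $L^{C'}\|\Theta\|_Y$, and satisfy
$$\mathbb E_b\Xi=\Theta[b]+\sum_{j=k+1}^M\Theta_j[b]+O(T^{-2}\|\Theta\|_Y). \tag{9}$$
The lemma then follows by downward induction on $k$, subtracting from $\Xi$ the estimators of the $\Theta_j[b]$. The accumulated error is $O(L^CT^{-2}\|\Theta\|_Y)$.

**Step 1: scales.** Let $\phi$ be a smooth radial probability density supported in $\mathcal B(0,1)$. Use the scales $h=2^{-i}R$, $0\le i\le CL$. Put $Q_R=\tilde Q_R=\phi_R$ and, for $h<R$,
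$$Q_h=\phi_h-\phi_{2h},\qquad \tilde Q_h=\phi_h+\phi_{2h}.$$
The sum $\sum_h\tilde Q_h*Q_h$ telescopes to $\phi_h*\phi_h$ at the finest scale. Also $\int|\Theta|\le L^C\|\Theta\|_Y$ by the Cauchy–Schwarz inequality. Since $b$ is Hölder continuous, taking enough scales gives
$$\Theta[b]=\sum_{\mathbf h}\int\Big\langle\Theta_{\mathbf h}(z),\bigotimes_l(Q_{h_l}*b)(z_l)\Big\rangle dz+O(T^{-2}\|\Theta\|_Y). \tag{10}$$
Here $\mathbf h=(h_1,\dots,h_k)$, $\tilde Q_{\mathbf h}=\bigotimes_l\tilde Q_{h_l}$ and $\Theta_{\mathbf h}=\tilde Q_{\mathbf h}*\Theta$. The kernel $\Theta_{\mathbf h}$ is supported in $\mathcal B(0,2R)^k$.

**Step 2: one factor.** Let $t_1=200MR^2$. A *slot* of scale $h<R$ is an interval $A=[jh^2,(j+1)h^2]\subset[0,t_1]$ on one of the paths. Its *anchors* are the positions at its two ends. When $h_l=R$, the only slot allowed for the index $l$ is $[t_1,t_1+R^2]$ on the $l$-th path, and its only anchor is the position at its left end.

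Let $\Omega_A(z)$ be the event that the anchors lie in $\mathcal B(z,h)$. We construct a vector $\Xi_A(z)$ that depends only on the path on $A$ and vanishes outside $\Omega_A(z)$. On that event, conditionally on the anchors, it satisfies
$$\mathbb E_0\Xi_A=0,\qquad \mathbb E_0|\Xi_A|^2\le Ch^{-2},\qquad \mathbb E_0\Big[\Xi_A\int_A\langle b(X),dX\rangle\Big]=(Q_h*b)(z). \tag{11}$$

By translation and scaling, assume that $z=0$, $h=1$ and $A=[0,1]$. Let $m_t$ be the density of $X_t$ given the anchors. Take $\chi\in C_c^\infty(0,1)$ with $\int\chi=1$. For a slot with one anchor, Itô's isometry shows that
$$\Xi_A=\int_0^1\chi(t)\,(\phi/m_t)(X_t)\,dX_t$$
satisfies (11).

With two anchors the path is a bridge, $dX=\beta_t(X)dt+d\tilde B$, with generator $\mathcal A_t$. Since $\phi-\phi_2$ is radial with integral zero, it equals $\Delta\Gamma$ for some $\Gamma\in C_c^\infty$. For the $j$-th coordinate of $\Xi_A$, put $\psi=2\partial_j\Gamma$ and
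$$V_t=-2\chi'(t)\Gamma e_j+\chi(t)\big(\tfrac12\nabla\psi-\beta_t\psi\big),\qquad \Xi_A^j=\int_0^1\big\langle(V_t/m_t)(X_t),d\tilde B_t\big\rangle .$$
The integrand is bounded uniformly in the anchors, and $-\operatorname{div}V_t=(\partial_t-\mathcal A_t^*)(\chi\psi)$.

For smooth bounded $\varphi$, let $w(t,x)$ be the mean of $\int_t^1\varphi(X_r)\,dr$ for the bridge, given $X_t=x$. Then $(\partial_t+\mathcal A_t)w=-\varphi$. Itô's formula and integration by parts give
$$\mathbb E_0\Big[\Xi_A^j\int_0^1\varphi(X_t)\,dt\Big]=\iint\langle V_t,\nabla w\rangle=-\iint\chi\psi\,(\partial_t+\mathcal A_t)w=\int\psi\varphi .$$

If $b=\nabla u$ is smooth, then
$$\int_A\langle b,dX\rangle=u(X_1)-u(X_0)-\frac12\int_0^1\Delta u(X_t)\,dt .$$
The last expectation in (11) therefore has $j$-th coordinate $-\int\partial_j\Gamma\,\Delta u=\int(\phi-\phi_2)\,\partial_ju$, as required. Uniform approximation of $b$ removes the smoothness assumption.

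**Step 3: the statistic.** Given $\mathbf h$, let $\mathbf A=(A_1,\dots,A_k)$ run over the tuples of slots that have these scales and disjoint interiors. Put
$$n_{\mathbf h}(z)=\sum_{\mathbf A}\mathbb P_0\Big(\bigcap_l\Omega_{A_l}(z_l)\Big),$$
$$\Xi_{\mathbf h}=\sum_{\mathbf A}\int\frac{\langle\Theta_{\mathbf h}(z),\bigotimes_l\Xi_{A_l}(z_l)\rangle}{n_{\mathbf h}(z)}\,dz,\qquad \Xi=\sum_{\mathbf h}\Xi_{\mathbf h}.$$
We claim that on $\mathcal B(0,2R)^k$,
$$n_{\mathbf h}\ge c\,(\tilde Q_{\mathbf h}*W_k)\prod_lh_l^{d-2}. \tag{12}$$

By Lemma 3 we may assume that $h_1\le\dots\le h_k$. Integrating successively in $z_k,\dots,z_1$ gives
$$\tilde Q_{\mathbf h}*W_k\le C\prod_lD_l^{2-d},\qquad D_l=h_l+d\big(z_l,Y\cup\{z_1,\dots,z_{l-1}\}\big).$$
The right side of (12) is thus at most a constant times $\prod_{h_l<R}(h_l/D_l)^{d-2}$.

Apply Lemma 3 to the points with $h_l<R$. Use the distance $|z_l-z_{l'}|+h_l+h_{l'}$ between distinct indices, giving scale zero to the $y_j$. We count only the tuples in which the $j$-th path follows the $j$-th chain.

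Consider a step of length $\mathsf d\le5R$ that leads to $z_l$. At least $\mathsf d^2/h_l^2$ slots begin between $\mathsf d^2$ and $3\mathsf d^2$ time units after the previous slot ends, or after time zero for a first step. For each of them, $\Omega_{A_l}(z_l)$ has conditional probability at least $c(h_l/\mathsf d)^d$. The step therefore contributes a factor $c(h_l/\mathsf d)^{d-2}$.

All chains end before $t_1/2$, so each slot of scale $R$ contributes a factor at least $c$. By Lemma 3, the product of the step lengths is comparable to $\prod_{h_l<R}D_l$. This proves (12).

Now order the slots by path and then by time. Take two distinct tuples whose indices occur in the same order, and look at the first place where they differ. The two slots there have the same scale $h<R$. The earlier one overlaps no slot of the other tuple. Conditioning on everything outside its interior shows, by (11), that the two corresponding terms of $\Xi_{\mathbf h}$ are orthogonal.

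There are $k!$ orders. Given the anchors, the variable $z$ in each term is confined to a set of volume $C\prod_lh_l^d$. The Cauchy–Schwarz inequality and (11) give
$$\|\Xi_{\mathbf h}\|_2^2\le C\prod_lh_l^{d-2}\int\frac{|\Theta_{\mathbf h}|^2}{n_{\mathbf h}} .$$
A second application of the Cauchy–Schwarz inequality gives
$$|\Theta_{\mathbf h}|^2\le(\tilde Q_{\mathbf h}*W_k)\,\big(\tilde Q_{\mathbf h}*(|\Theta|^2/W_k)\big).$$
With (12) we obtain $\|\Xi_{\mathbf h}\|_2\le C\|\Theta\|_Y$. Hence $\|\Xi\|_2\le L^C\|\Theta\|_Y$.

**Step 4: the leading term.** Place the $M$ paths, each of duration $t_1+R^2$, one after another. The Girsanov density of the drift $b$ is $\sum_jI_j$, where $I_j$ is the $j$-fold iterated Itô integral of $\langle b(X),dX\rangle$. We have $\|I_j\|_2\le(L^CT^{-\varepsilon/2})^j$. The terms $j>M$ therefore contribute $O(T^{-2}\|\Theta\|_Y)$ to $\mathbb E_b\Xi$.

For a fixed tuple, the density of the drift $\lambda b$ factors over the slots and their complement. Given the paths outside the slots, the slots are independent under $\mathbb P_0$. By (11), the $l$-th slot contributes
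$$\mathbb I_{\Omega_{A_l}(z_l)}\big(\lambda\,(Q_{h_l}*b)(z_l)+O(\lambda^2)\big).$$
Comparing powers of $\lambda$, we find that $\mathbb E_0[\Xi I_j]=0$ for $j<k$, and that $\mathbb E_0[\Xi I_k]$ is the sum in (10).

**Step 5: the terms $k<j\le M$.** Take a regular time grid whose mesh $\Delta$ is of order $T^{-C_1}$. For a kernel $\Psi$ of order $j$ and a grid time $t$, put
$$J_j(\Psi)_t=\sum_{r_1<\dots<r_j<t}\Big\langle\Psi(X_{r_1},\dots,X_{r_j}),\bigotimes_l(X_{r_l+\Delta}-X_{r_l})\Big\rangle .$$
The $r_l$ run over the grid times other than the first and the last of each path.

Let $\mathcal G_t$ be the event that $|X_r-X_{r'}|\le L|r-r'|^{1/2}$ for all grid times $r,r'\le t$ on a common path. We omit $t$ when it is the final time. The event $\mathcal G^c$ has negligible probability. Itô's isometry, the Hölder continuity of $b$ and induction on $j$ give
$$\|I_j-J_j(b^{\otimes j})\|_2\le L^C\Delta^{s_0/2}.$$
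Since $I_j$ has a bounded fourth moment, for large $C_1$ we obtain
$$\|I_j-\mathbb I_{\mathcal G}J_j(b^{\otimes j})\|_2\le T^{-3}. \tag{13}$$

For a general $\Psi$ the inner sums are not adapted, because $\Psi$ involves later positions. In place of Itô's isometry, we prove by induction on $j$ that
$$\mathbb E_0\big[\mathbb I_{\mathcal G_t}J_j(\Psi)_t^2\,\big|\,X_t\big]\le(CL^3)^j\,\mathbb E_0\Big[\sum_{r_1<\dots<r_j<t}\Delta^j|\Psi(X_{r_1},\dots,X_{r_j})|^2\,\Big|\,X_t\Big]. \tag{14}$$
The case $j=0$, in which $J_0$ is a constant, is trivial. On $\mathcal G_t$,
$$J_j(\Psi)_t=\sum_{r<t}\langle H_r,X_{r+\Delta}-X_r\rangle,\qquad H_r=\mathbb I_{\mathcal G_r}J_{j-1}\big(\Psi(\cdot,X_r)\big)_r .$$

Given $X_t$ and the past up to $r$, the increment has covariance at most $\Delta$ times the identity. Its mean is $\Delta(X_t-X_r)/(t-r)$ if $r$ and $t$ lie on the same path, and zero otherwise. Subtracting these means leaves a martingale, whose conditional second moment is at most $\sum_r\Delta\,\mathbb E_0[|H_r|^2\mid X_t]$. On $\mathcal G_t$, the square of the subtracted part is at most
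$$L^2\sum_r\frac{\Delta}{t-r}\cdot\sum_r\Delta|H_r|^2\le CL^3\sum_r\Delta|H_r|^2 .$$
Given $X_r$, the past is independent of $X_t$. The induction hypothesis therefore applies to each coordinate of $H_r$, and (14) follows.

The Gaussian density at time $t$ is at most $C|x|^{2-d}/t$. Its Riemann sum over the positive grid times is thus at most $CL|x|^{2-d}$. In (14), each point is reached either from the preceding point or from a point of $Y$. On $\mathcal G$ all paths remain in a ball $\mathc B$ of radius $L^C$ at the grid times, so we may restrict $\Psi$ to $\mathcal B^j$. Consequently
$$\|\mathbb I_{\mathcal G}J_j(\Psi)\|_2^2\le L^C\int_{\mathcal B^j}|\Psi|^2W_j .$$

By the Riesz theorem there is a kernel $\Theta_j$, supported in $\mathcal B^j$ and linear in $\Xi$, such that
$$\mathbb E_0[\Xi\,\mathbb I_{\mathcal G}J_j(\Psi)]=\int\langle\Theta_j,\Psi\rangle,\qquad \|\Theta_j\|_Y\le L^C\|\Xi\|_2 .$$
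Taking $\Psi=b^{\otimes j}$ and using (13) proves (9). Every object above is given by an explicit formula or a Riesz representation, and so depends measurably on $Y$. ∎

*Proof of Proposition 1.* Let $r=T^{-\varepsilon}$. Partition $S_0$ into $O(r^{-d})$ sets of diameter at most $r$. Write $\Theta=\sum_i\Theta^i$ according to the position of $z_1$. Each $\Theta^i$ is supported in some $\mathcal B(x_i,2r)^k$ with $x_i\in S_0$.

We define $\mathbb P_U'$ by two modifications. First, condition on each of these balls containing at least $cnr^d$ starting points. Second, for each piece that starts in one of the balls, replace the law of its first $r$ time units. The new law is that of the unreflected diffusion, conditioned on its density with respect to Wiener measure being at most $2$.

Chernoff's bound and the exponential martingale inequality show that both changes are negligible in total variation. Given the starting points, the pieces remain independent. Their new densities are at most $3$, and differ negligibly in $L^2$ from the Girsanov densities.

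Rescale space around $x_i$ by $2r$ and time by $4r^2$. The drift becomes the gradient field $b(z)=2r\mu(x_i+2rz)$, with $\|b\|_{C^{s_0}}\le Cr$. The kernel becomes $(2r)^{(d-1)k}\Theta^i(x_i+2r\,\cdot)$, whose squared $Y$-norm is at most $Cr^{d-2}\|\Theta^i\|_\star^2$.

Arrange the pieces that start in the ball into $M$-tuples, apply Lemma 4 to each tuple, and average. This uses only $4r^2L^C\le r$ time units of each piece. Under $\mathbb P_U'$, the mean square error is at most
$$L^Cr^{d-2}\Big(\frac1{nr^d}+\frac1{T^2}\Big)\|\Theta^i\|_\star^2 .$$
Sum the estimators over $i$ and use $(\sum_i\|\Theta^i\|_\star)^2\le Cr^{-d}\|\Theta\|_\star^2$. ∎

## 7. Appendix C

*Proof of the lower bounds in Theorem 1.*

Mollification does not increase the $C^s$ norm. The other conditions of Definition 1 are stable under small $C^1$ changes, by compactness and Lemma 1(b). Thus $\mathcal U_s$ contains a smooth $U_0$. Put $v_*=\log l_\tau(U_0)$.

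We perturb $U_0$ without normalizing, since an additive constant does not affect the law. For such a potential $U$ put
$$N_U=\int_Se^U,\qquad H_U(v)=\int_Se^U\big(\mathbb I_{\{U>v\}}-1+\tau\big).$$
If $\|U-U_0\|_{C^s}$ is small, then $U-\log N_U\in\mathcal U_s$. By Lemma 1, $-C\le H_U'\le-c$ near $v_*$. If $v_U$ denotes the zero of $H_U$, then
$$\log l_\tau=v_U-\log N_U .$$

**The case $\rho=1/2$.** Let $U=U_0+\gamma T^{-1/2}\psi$, where $\psi\ge0$ is a nonzero smooth bump supported in $D\cap\{U_0<v_*\}$. Then $v_U\le v_*$ and $\log N_U\ge c\gamma T^{-1/2}$. The Kullback–Leibler divergence between the two laws is at most $C\gamma^2$. For small $\gamma$, the two-point argument gives $R_T\ge cT^{-1/2}$.

**A family of priors.** Suppose now that $\rho<1/2$, so that $d\ge3$. Near a point of $S\cap\{U_0=v_*\}$, use smooth coordinates $(x',t)$ with $t=U_0-v_*$. Let $\mathcal J(x',t)>0$ be the Jacobian.

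Choose $n\asymp h^{1-d}$ disjoint cells $\{|x'-x_j'|<2h,\ |t|<2h\}$. Let $\psi_j$ be $\gamma h^s$ times a rescaled smooth bump, supported in the $j$-th cell and equal to one on $\{|x'-x_j'|\le h,\ |t|\le h\}$.

For $\eta\le w\le h$, let $\tilde\psi_j$ take values in $\mathbb R$ or $\mathbb R^2$, be supported in $\{|x'-x_j'|\le h,\ |t|\le w\}$, and satisfy $|\partial^\alpha\tilde\psi_j|\le C_\alpha\gamma\eta^{s-|\alpha|}$. Consider
$$U^\pm=U_0+\sum_j\big(\theta_j\psi_j\pm\langle\vartheta_j,\tilde\psi_j\rangle\big),$$
where the pairs $(\theta_j,\vartheta_j)$ are i.i.d. and $|\theta_j|,|\vartheta_j|\le1$. The supports are disjoint, so $\|U^\pm-U_0\|_{C^s}\le C\gamma$. Let $\mathbb P^\pm$ be the resulting mixtures of laws, and put
$$E_1=Th^{2s+d-2},\qquad E_2=T\eta^{2s-2}wh^{d-1}\le E_1 .$$

**Lemma 5.** *Suppose that $Th^{d-2}\ge1$ and $E_1\le1$. Suppose also that $\mathbb E[\theta^iP(\vartheta)]=0$ for all $i<m$ and all monomials $P$ of odd degree. Then, for small $\gamma$ and with constants independent of $m$,*
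$$\mathrm{KL}(\mathbb P^+,\mathbb P^-)\le C\gamma^2nE_2(E_1/4)^m .$$

*Proof.* Since the cells are disjoint, the Girsanov density of $\mathbb P_{U^\pm}$ with respect to $\mathbb P_{U_0}$ is a product $\prod_jZ_j(\theta_j,\pm\vartheta_j)$. The mixtures have densities $\prod_j\bar Z_j^\pm$, where the bar denotes the prior mean.

The divergence is the sum of the terms $\mathbb E^+\log(\bar Z_j^+/\bar Z_j^-)$. In the $j$-th term, fix the parameters of the other cells. Let $\mathbb Q$ be the law with those parameters and with cell $j$ unperturbed. Both $\bar Z_j^\pm$ are probability densities with respect to $\mathbb Q$. The conditional term is therefore at most
$$\mathbb E_{\mathbb Q}\frac{(\bar Z_j^+-\bar Z_j^-)^2}{\bar Z_j^-}\le\|\bar Z_j^+-\bar Z_j^-\|_{L^4(\mathbb Q)}^2\,\|1/\bar Z_j^-\|_{L^2(\mathbb Q)}. \tag{15}$$

By (1) and (2), $\int_0^Tp_t(x,z)\,dt\le C(T+|x-z|^{2-d})$. From any starting point, the mean time spent in the support of $\tilde\psi_j$ is thus at most
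$$C(Twh^{d-1}+wh)\le CTwh^{d-1}.$$
This is where we use $Th^{d-2}\ge1$. Likewise, the mean time spent in the cell is at most $CTh^d$.

Let $R_i=c_1/(\gamma\sqrt{E_i})$, and take complex numbers $|z_i|\le R_i$. Under $\mathbb Q$, the variable $Z_j(z_1\theta,z_2\vartheta)$ is the stochastic exponential of $\int\langle b(X),dB\rangle$ for a complex field $b$ with
$$\sup_x\mathbb E_x\int_0^T|b(X_t)|^2dt\le Cc_1^2 .$$

Khasminskii's lemma states that if $\varphi\ge0$ and $\sup_x\mathbb E_x\int_0^T\varphi(X_t)dt\le1/2$, then $\sup_x\mathbb E_x\exp\int_0^T\varphi(X_t)dt\le2$. For small $c_1$, this lemma and the Cauchy–Schwarz inequality bound $\|Z_j\|_{L^4}$ by a constant. For real $z_1,z_2$ they also bound $\|1/Z_j\|_{L^2}$. Take $\gamma\le c_1/2$, so that $R_1,R_2\ge2$. Jensen's inequality then bounds the last factor of (15).

By Cauchy's formula, the part of $Z_j$ that has degree $i$ in $\theta$ and degree $i'$ in $\vartheta$ has $L^4$ norm at most $CR_1^{-i}R_2^{-i'}$. Only the parts with $i\ge m$ and $i'$ odd contribute to $\bar Z_j^+-\bar Z_j^-$. Hence (15) is at most $CR_1^{-2m}R_2^{-2}$. Summing over $j$ proves the lemma. ∎

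For fixed $v$, both $H_{U^\pm}(v)-H_{U_0}(v)$ and $N_{U^\pm}-1$ are sums of $n$ independent terms. By Lemma 1(a), each term is $O(h^{s+d-1})$. The variances are therefore $O(h^{2s+d-1})$, which is $o(1/T)$ when $E_1\le1$.

Let $\bar H^\pm$ and $\bar N^\pm$ be the prior means, and let $v^\pm=v_*+O(h^s)$ be the zeros of $\bar H^\pm$. The bounds on $H_U'$ show that under the two priors
$$\log l_\tau=v^\pm-\log\bar N^\pm+o_P(T^{-1/2}).$$

Suppose that $r\ge T^{-1/2}$ and that
$$|v^+-v^-|\ge cr,\qquad \bar N^+-\bar N^-=o(r),\qquad \mathrm{KL}(\mathbb P^+,\mathbb P^-)\le1/2. \tag{16}$$
Then $l_\tau$ concentrates, at scale $o(r)$, around two values that are at least $c'r$ apart. By Pinsker's inequality, the two error probabilities of any test between the mixtures sum to at least $1/2$. It follows that $R_T\ge c''r$.

It remains to verify (16) in two cases. In both, $\omega_j(x')=\omega((x'-x_j')/h)$, where $\omega\ge0$ is a nonzero smooth bump supported in the unit ball.

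**The case $\rho=\rho_m<\min\{1/2,\rho_*\}$.** Take $h=T^{-a_m}$ and $w=\eta=T^{-a_m'}$. By (3),
$$Th^{d-2}\ge1,\qquad E_1\le1,\qquad nE_2E_1^m\asymp1,\qquad r:=\eta^{s-m}h^{ms}=T^{-\rho_m}.$$
Since $r\gg T^{-\rho_*}\ge h^{s^2}$, we also have $h^s=o(\eta)$.

Let $m\theta$ be binomial with parameters $m$ and $1/2$, and let $\vartheta=(-1)^{m\theta}$. Then $\mathbb E[\vartheta\varphi(\theta)]$ is $(-2)^{-m}$ times the $m$-th finite difference of $\varphi$ with step $1/m$. Lemma 5 applies and bounds the divergence by $C\gamma^2$.

Take $\tilde\psi_j=\gamma\eta^s\omega_j(x')\chi(t/\eta)$, with $\chi\in C_c^\infty(-1,1)$ and $\chi^{(m)}(0)\ne0$. On a line $x'=\text{const}$ with $\omega_j(x')>0$, only the segment $|t|\le\eta$ distinguishes $U^+$ from $U^-$. Its contribution to $H_{U^\pm}(v^-)$ is $\eta e^{v_*}\Psi$, where
$$\Psi=\int_{-1}^1e^{\eta(y+\alpha+\beta\chi(y))}\big(\mathbb I_{\{y+\alpha+\beta\chi(y)>y_0\}}-1+\tau\big)\,\mathcal J(x',\eta y)\,dy,$$
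$$\alpha=\frac{\gamma h^s\theta}{\eta},\qquad \beta=\pm\gamma\eta^{s-1}\omega_j(x')\vartheta,\qquad y_0=\frac{v^--v_*}{\eta}.$$

The four quantities $\alpha,\beta,y_0,\eta$ tend to zero. By the implicit function theorem, $\Psi$ is smooth in them near the origin, uniformly in $x'$. At $\beta=y_0=\eta=0$,
$$\partial_\beta\Psi=\mathcal J(x',0)\,\chi(-\alpha).$$
Thus $\partial_\alpha^m\partial_\beta\Psi$ has a constant sign near the origin and is bounded away from zero.

The difference between the two prior means of $\Psi$ is a constant times a mixed finite difference. It has order $m$ in $\alpha$, with step $\gamma h^s/(m\eta)$, and order one in $\beta$, with step $2\gamma\eta^{s-1}\omega_j(x')$. Integrating over $x'$ and summing over the cells gives
$$|\bar H^+(v^-)-\bar H^-(v^-)|\asymp\eta\,(h^s/\eta)^m\,\eta^{s-1}=r .$$
Hence $|v^+-v^-|\ge cr$.

The same computation applies to $N_U$, without the factor that contains the indicator. The mixed derivative then vanishes at $\eta=0$, so $\bar N^+-\bar N^-=o(r)$. This proves (16), and $R_T\ge cT^{-\rho_m}$.

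**The case $\rho=\rho_*<1/2$.** Take $h=w=T^{-a_0}$, $m=\lceil L\rceil$ and $\eta=\gamma h^s/(\pi m)$. Let $\theta$ be the mean of $m$ independent uniform variables on $[-1,1]$, and let
$$\vartheta=(\cos\pi m\theta,\ \sin\pi m\theta).$$

A monomial of odd degree in $\vartheta$ is a linear combination of the functions $e^{ik\pi m\theta}$ with $k$ odd. The characteristic function of $\pi m\theta$ is $(\sin(\pi y)/(\pi y))^m$, which has a zero of order $m$ at every odd integer. Lemma 5 therefore applies. Since $n\le CT$, the divergence is $O(T4^{-m})=o(1)$.

Let $U^\circ=U_0+\sum_j\theta_j\psi_j$, and let $v^\circ=v_*+O(h^s)$ be the zero of the prior mean of $H_{U^\circ}$. Take $\chi\in C_c^\infty(-1,1)$ equal to one near zero, and put
$$\tilde\psi_j=\gamma\eta^s\omega_j(x')\chi(t/h)\Big(\cos\frac{U_0-v^\circ}{\eta},\ -\sin\frac{U_0-v^\circ}{\eta}\Big).$$
In the $j$-th cell,
$$U^\pm=U^\circ\pm\gamma\eta^s\omega_j(x')\chi(t/h)\cos\frac{U^\circ-v^\circ}{\eta}.$$

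Along each line $x'=\text{const}$, these functions have derivative $1+o(1)$ in $t$. At the point where $U^\circ=v^\circ$, both $\chi$ and the cosine equal one. The crossing of the level $v^\circ$ thus moves by $\mp\gamma\eta^s\omega_j(x')(1+o(1))$, whatever the value of $\theta_j$. Moreover,
$$\int_S|e^{U^\pm}-e^{U^\circ}|=O(\eta^sh).$$

It follows that $\pm\bar H^\pm(v^\circ)\ge c\eta^s$ and that $\bar N^+-\bar N^-=o(\eta^s)$. So (16) holds with
$$r=\eta^s\asymp(\log T)^{-s}\,T^{-\rho_*}.$$
The three cases together complete the proof. ∎
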